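# Sharp Limits for Anchor PCA When Only a Fraction of the Domains Agree

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor PCA merges the top-$k$ principal subspaces of several domains into one subspace. It retains the directions common to all domains and is minimax under a particular family of variance inflations. We determine how far these guarantees can be extended. We ask for one subspace whose reconstruction error, on *every* target covariance, is at most $1+\varepsilon$ times the average error of the best $\alpha$-fraction of the domain-specific PCAs. For $\alpha=1$, Anchor PCA achieves this with the fewest possible components. For every $\alpha<1$ and $k\ge2$ it can fail, however many components it is given. We prove that $\Theta\big((1+1/\varepsilon)k/\alpha\big)$ components are necessary and sufficient, with no assumptions on the domains. As $\alpha\to0$, the number is exactly

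$$
(1+o(1))\,\frac{(1+\varepsilon)^2}{4\varepsilon}\,\frac k\alpha\qquad\text{for }0<\varepsilon\le1 .
$$

No finite factor is possible with fewer than $\lfloor k/\alpha\rfloor$ components, whereas a random subspace attains factor one in expectation with $\lceil k/\alpha\rceil$. A reweighted version of Anchor PCA attains the optimal order, up to an arbitrarily small additive error, in a number of iterations independent of the dimension and of the number of domains.

## 1 Introduction

When data come from several domains, each domain has its own principal subspace, and these must be combined to obtain a single embedding. Seiter, Fries, von Kügelgen and Peters [1] propose Anchor PCA for this task and prove two main guarantees. With infinite penalty, its output contains every direction that lies in the top-$k$ subspace of all domains [1, Thm. 3.1]. With finite penalty, it is minimax for reconstruction when variances are inflated inside these subspaces [1, Thm. 4.1].

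Both guarantees have a limited range. One deviating domain can make the intersection trivial, and then the first says nothing. The second excludes mean shifts, deflations and rotations, as its authors note [1, §7]. Other robust methods restrict the targets to a convex hull [2], require the regular domains to have nearly the same top-$k$ subspace [3], or impose a resilience condition on the regular data [4]. Appx. A discusses these and further related work.

In this paper, we consider one requirement that addresses both limitations. Given an arbitrary target, an oracle selects the $\alpha$-fraction of the sources whose own PCAs reconstruct that target best. We must commit to a subspace in advance and nearly match their average error. In particular, the subspace must contain every direction shared by an $\alpha$-fraction of the domains, and must almost contain those that are almost shared.

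We prove three results.

1. A single $K$-dimensional subspace is within a factor $\big(1-\frac{k}{\alpha(K+1)}\big)^{-1}$ of the oracle, simultaneously for all targets and all $\alpha>k/(K+1)$ (Thm. 3.1). Anchor PCA has this guarantee at $\alpha=1$, and no finite factor for $\alpha<1$ (Prop. 3.2).
2. The resulting number of components is optimal up to a factor of four and rounding. As $\alpha\to0$, we find the optimal constant, with matching upper and lower bounds (Thm. 4.1). This is our main result.
3. Randomization removes the dependence on $\varepsilon$ (Thm. 4.2).

§2 gives the definitions, §3 and §4 state the results, and §5 gives the algorithm. Proofs are in Appx. B.

### 1.1 Setting and notation

The domains are indexed by $e\in\mathcal E=\{1,\dots,E\}$. Domain $e$ has a covariance $\Sigma_e\in\mathbb R^{p\times p}$, an orthonormal top-$k$ eigenbasis $W_e\in\mathbb R^{p\times k}$, and the projector $\Pi_e=W_eW_e^\top$. All projectors are orthogonal. Every family of rank-$k$ projectors can occur, for instance with $\Sigma_e=I+\Pi_e$.

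For matrices $(X_e)_{e\in\mathcal E}$ and nonempty $G\subseteq\mathcal E$, write $\overline X_G=|G|^{-1}\sum_{e\in G}X_e$ and $\overline X=\overline X_{\mathcal E}$. For $\alpha\in(0,1]$, call $G$ an *$\alpha$-group* if $|G|\ge\alpha E$. Scalar functions act on symmetric matrices through their eigenvalues.

A *target* is any $\Sigma\succeq0$. It may be an uncentered second-moment matrix, so mean shifts are included. The reconstruction error of a projector $\Pi$ is $R(\Pi;\Sigma)=\operatorname{Tr}(\Sigma(I-\Pi))$.

By *Anchor PCA with $K$ components* we mean a top-$K$ eigenspace of $M_\lambda=\overline\Sigma+2E\lambda\overline\Pi$, or of $\overline\Pi$ if $\lambda=\infty$. The method of [1] is the case $K=k$. Our results do not depend on how ties are broken. We study the following question.

> How many components does one subspace need in order to compete, on every target, with every $\alpha$-group of source domains?

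### 1.2 Motivating example

Let $a,b\in\mathbb R^5$ be unit vectors at an angle of $60^\circ$, and let $c_1,c_2,c_3$ be an orthonormal basis of $\{a,b\}^\perp$. Take $k=2$ and $\Sigma_e=I+\Pi_e$, with six principal subspaces $\operatorname{span}(a,c_j)$ and $\operatorname{span}(b,c_j)$, $j=1,2,3$. Each of $a$ and $b$ is shared by half of the domains.

The matrix $\overline\Pi$ has eigenvalue $3/4$ on $a+b$, eigenvalue $1/3$ on each $c_j$, and eigenvalue $1/4$ on $a-b$. For every $\lambda$, Anchor PCA therefore discards $a-b$, even when it may keep four of the five dimensions.

| | Error on $aa^\top$ | Error on $c_1c_1^\top$ | Worst ratio to the first row, over all targets |
|---|---|---|---|
| Best half of the sources | $0$ | $1/3$ | $1$ |
| Anchor PCA, $K=4$ | $1/4$ | $0$ | $\infty$ |
| $\operatorname{span}(a,b)$ | $0$ | $1$ | $3$ |

The last ratio holds because each $c_j$ belongs to at most two members of any group of three or more domains.

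## 2 Shared directions and competitive subspaces

**Definition 2.1 (Shared direction).** A vector is *$\alpha$-shared* if it lies in $\operatorname{Im}(\Pi_e)$ for all $e$ in some $\alpha$-group.

The $1$-shared vectors form the maximal invariant subspace $\mathcal S_\star$ of [1].

**Definition 2.2 (Competitive subspace).** Let

$$
R_\alpha(\Sigma):=\min_{G:\ |G|\ge\alpha E}\ \frac1{|G|}\sum_{e\in G}R(\Pi_e;\Sigma).
$$

For $\varepsilon>0$, a projector $\Pi$ is *$(\alpha,\varepsilon)$-competitive* if $R(\Pi;\Sigma)\le(1+\varepsilon)R_\alpha(\Sigma)$ for all $\Sigma\succeq0$. Let $K^\star(k,\alpha,\varepsilon)$ be the least $K$ such that every family of rank-$k$ projectors, for all $E\ge1$ and $p\ge k$, has an $(\alpha,\varepsilon)$-competitive projector of rank at most $K$.

The benchmark $R_\alpha$ is the mean of the $\lceil\alpha E\rceil$ smallest source errors. For example, $R_{1/2}$ is at most their median. Since $R$ is linear in $\Sigma$, a projector is $(\alpha,\varepsilon)$-competitive if and only if

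$$
I-\Pi\preceq(1+\varepsilon)(I-\overline\Pi_G)\qquad\text{for all }\alpha\text{-groups }G. \tag{1}
$$

By (1), the image of a competitive projector contains every $\alpha$-shared vector.

Containment alone is elementary. If $d$ shared vectors are linearly independent, each domain contains at most $k$ of them, so $\alpha d\le k$. However, the span of the shared vectors can collapse to $\{0\}$ under an arbitrarily small perturbation of the sources. Requirement (1) also controls all nearly shared vectors, at every scale, and thus remains useful for estimated projectors.

## 3 Recovery guarantees

We first show that one subspace serves all sufficiently large groups. It does not depend on $\alpha$.

**Theorem 3.1 (One subspace for all groups).** *For all rank-$k$ projectors $\Pi_1,\dots,\Pi_E$ and all $K\ge k$, there is a projector $\Pi$ of rank at most $K$ such that*

$$
\Big(1-\frac{k}{\alpha(K+1)}\Big)R(\Pi;\Sigma)\le R_\alpha(\Sigma)\qquad\text{for all }\alpha\in(0,1]\text{ and }\Sigma\succeq0. \tag{2}
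$$

With $K=k$, this subspace contains every direction shared by more than a fraction $k/(k+1)$ of the domains. It thus strengthens the containment statement of [1, Thm. 3.1] at the same output dimension. With $K=4k-1$, its error on any target is at most twice the median error of the source PCAs.

Anchor PCA satisfies (2) at the endpoint $\alpha=1$ but can violate it everywhere below.

**Proposition 3.2 (The range of Anchor PCA).**

*(i) For $\lambda=\infty$, Anchor PCA with $K$ components satisfies the inequality in (2) at $\alpha=1$.*

*(ii) For all $K\ge k\ge2$ and $\alpha<1$, there are source covariances and an $\alpha$-shared unit vector $a$ such that, for every $\lambda\in[0,\infty]$, Anchor PCA with $K$ components has positive error on $aa^\top$. If $\alpha\le1/2$ and $K\ge2k$, this error can equal $(k-1)/K$.*

Thus, with $2k$ components and $k$ large, Anchor PCA may lose almost half of the variance along a direction shared by half of the domains. The subspace of Thm. 3.1 loses none of it.

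## 4 Optimal reconstruction under arbitrary shifts

We now turn to the limits that apply to all methods. Define

$$
\theta(\varepsilon):=\frac{(1+\varepsilon)^2}{4\varepsilon}\quad\text{for }0<\varepsilon\le1,\qquad\theta(\varepsilon):=1\quad\text{for }\varepsilon>1 .
$$

**Theorem 4.1 (Optimal number of components).** *Let $k\ge1$, $\alpha\in(0,1]$ and $\varepsilon>0$.*

*(i) We have*

$$
\Big\lfloor\frac14\Big(1+\frac1\varepsilon\Big)\frac k\alpha\Big\rfloor\ \le\ K^\star(k,\alpha,\varepsilon)\ \le\ \Big\lceil\Big(1+\frac1\varepsilon\Big)\frac k\alpha\Big\rceil-1 .
$$

*For $\alpha=1$, the upper bound is an equality.*

*(ii) We have $K^\star(k,\alpha,\varepsilon)\ge\lfloor k/\alpha\rfloor$, with equality for all sufficiently large $\varepsilon$.*

*(iii) If $\varepsilon\le1$, then $K^\star(k,\alpha,\varepsilon)\ge\theta(\varepsilon)k/\alpha-\varepsilon\alpha k$.*

*(iv) For fixed $\varepsilon$, uniformly in $k$,*

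$$
\lim_{\alpha\to0}\ \frac{K^\star(k,\alpha,\varepsilon)}{k/\alpha}=\theta(\varepsilon).
$$

Part (i) and Prop. 3.2(i) show that Anchor PCA cannot be improved at $\alpha=1$. The proof of (ii) shows that $\lfloor k/\alpha\rfloor$ components are needed even for containment, so the fraction $k/(k+1)$ in §3 is optimal.

Parts (ii) and (iv) describe a jump for small $\alpha$. Below $\lfloor k/\alpha\rfloor$ components, no finite factor can be guaranteed. With $(1+o(1))k/\alpha$ components, the factor $2$ is attainable and no smaller constant is. With $(t+o(1))k/\alpha$ components, $t\ge1$, the corresponding optimal factor is

$$
\frac{2}{1+\sqrt{1-1/t}} .
$$

The cost of small $\varepsilon$ comes from having to commit to a single subspace.

**Theorem 4.2 (Randomized subspaces).** *For all rank-$k$ projectors $\Pi_1,\dots,\Pi_E$ and all $\alpha\in(0,1]$, there is a symmetric matrix $P$ with*

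$$
\operatorname{Tr}P\le k/\alpha\qquad\text{and}\qquad\overline\Pi_G\preceq P\preceq I\quad\text{for all }\alpha\text{-groups }G. \tag{3}
$$

*Consequently, there is a random projector $\Pi$ of rank at most $\lceil k/\alpha\rceil$ with $\mathbb E\,R(\Pi;\Sigma)\le R_\alpha(\Sigma)$ for all $\Sigma\succeq0$. Neither the trace bound nor the rank bound can be lowered, for any $k$ and $\alpha$.*

For commuting projectors, $P=\min\{1,\overline\Pi/\alpha\}$ satisfies (3). Truncation is not operator monotone, so this argument does not apply in general. The theorem shows that noncommutativity nevertheless costs nothing in trace.

## 5 Learning method

Let $\phi(t):=1/\max\{1,t\}$. For $\beta,\eta>0$ and $0\preceq S\preceq I$, define

$$
T_e(S):=W_e\big(W_e^\top SW_e+\eta I_k\big)^{-1}W_e^\top,\qquad T(S):=\frac1{\beta E}\sum_{e=1}^ET_e(S). \tag{4}
$$

This is a regularized form of the update for Tyler's M-estimator [5] with subspace-valued data [6].

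**Algorithm 1 (Reweighted Anchor PCA).**

*Input:* $W_1,\dots,W_E$, a rank $K$ with $k\le K<p$, and tolerances $\delta,\eta\in(0,1)$.

1. Set $\beta\leftarrow k/\big((1-\delta)(K+1)\big)$ and $S\leftarrow I$.
2. Set $T\leftarrow T(S)$ and $S'\leftarrow\phi(T)$.
3. If $(1-\delta)S'\preceq S\preceq(1+\delta)S'$, return the projector onto a top-$K$ eigenspace of $T$.
4. Otherwise, set $S\leftarrow S'$ and go to step 2.

In the first pass, $T$ is a multiple of $\overline\Pi$, so stopping there gives Anchor PCA with $\lambda=\infty$, up to tie-breaking. Later passes reweight directions within each domain.

**Theorem 5.1 (Convergence).** *Algorithm 1 stops after at most $1+4(K+1)\delta^{-2}\log(1+1/\eta)$ passes. Its output $\Pi$ satisfies, for all $\alpha\in(0,1]$ and $\Sigma\succeq0$,*

$$
\Big(1-\frac{k}{\alpha(K+1)}-2\delta\Big)R(\Pi;\Sigma)\le R_\alpha(\Sigma)+\eta\operatorname{Tr}\Sigma .
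$$

The theorem holds for arbitrary inputs, so it also applies to estimated projectors.

**Corollary 5.2 (Corrupted domains).** *Let $\widehat\Pi$ be the output for arbitrary rank-$k$ estimates $\widehat\Pi_e$. For every $\alpha$-group $G$ and every unit vector $v\in\bigcap_{e\in G}\operatorname{Im}(\Pi_e)$,*

$$
\Big(1-\frac{k}{\alpha(K+1)}-2\delta\Big)\|(I-\widehat\Pi)v\|_2^2\le\frac1{|G|}\sum_{e\in G}\|\widehat\Pi_e-\Pi_e\|_{\rm op}^2+\eta .
$$

The data outside $G$ may be adversarial, and they may form the majority.

## 6 Discussion and future work

Anchor PCA is optimal against the average of all sources. Competing with every $\alpha$-group requires a different method and multiplies the number of components by order $1/\alpha$. For fixed $\alpha<1$ and general $\varepsilon$, we determine $K^\star$ only up to a factor of four and rounding. Its exact value remains open. Our guarantees are relative to the source PCAs, so they say little about a target that no source reconstructs well. They also concern containing the shared directions, and do not identify which output directions are shared.

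## A Further related work

**Shared subspaces.** Averaging principal projectors goes back to Krzanowski [7] and underlies distributed PCA [8] and AJIVE. Recent minimax results [9, 10] concern the estimation of a subspace present in every view. They do not compare against subgroups of views or against arbitrary targets.

**Worst-case methods.** Fair PCA [11] uses extra components to control the largest loss over the observed groups. Worst-case PCA [2] extends such control to the convex hull of the source covariances. We leave the target unrestricted and let the benchmark adapt to it.

**Outlier-robust methods.** Liu and Weng [3] allow up to a quarter of the domains to be outliers, with bounds that depend on the distance of the other top-$k$ subspaces from a common center. In our setting, a group may share one direction and disagree on all others. The flag median [12] minimizes a sum of distances between whole subspaces. Steinhardt, Charikar and Valiant [4] obtain an operator-norm approximation of rank $15k$ with up to one third outliers, provided the regular points are rank-resilient. To our knowledge, the guarantees (1) and (3) and their dimension cost have not been determined before.

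**Origins of the techniques.** Changing the metric to spread out a family of subspaces is the idea behind Tyler's estimator [5, 6] and radial isotropic position [15]. It is used in [13, 14] to find a subspace containing a disproportionate share of a point set, and [16] combines it with a flattening of trailing eigenvalues. Lemma B.2 uses this idea to transfer matrix inequalities for all groups at once. Writing a contraction as a mixture of projectors is standard in online PCA [17]. The net argument in Appx. B.4 and the majorization–minimization argument in Appx. B.6 are also standard devices.

## B Proofs

Throughout, $\kappa:=k/\alpha$. We often use that, for positive semidefinite $X_e$,

$$
\overline X_G\preceq\overline X/\alpha\qquad\text{for every }\alpha\text{-group }G. \tag{5}
$$

### B.1 Intermediate results

**Lemma B.1 (One domain).** *For $0\preceq S\preceq I$ and $\eta>0$,*

$$
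\operatorname{Tr}(ST_e(S))<k\qquad\text{and}\qquad S-ST_e(S)S\preceq I-\Pi_e+\eta I .
$$

*Proof.* With $A=W_e^\top SW_e\succeq0$, the trace equals $\operatorname{Tr}(A(A+\eta I_k)^{-1})<k$. For $v\in\mathbb R^p$, completing the square gives

$$
v^\top\big(S-ST_e(S)S\big)v=\min_{z\in\mathbb R^k}\Big\{(v-W_ez)^\top S(v-W_ez)+\eta\|z\|_2^2\Big\}.
$$

Taking $z=W_e^\top v$ and using $S\preceq I$ bounds this by $v^\top(I-\Pi_e)v+\eta\|v\|_2^2$. ∎

The next lemma replaces the projectors by matrices whose average has no eigenvalue above a prescribed level.

**Lemma B.2 (Flattening).** *For every $\beta>0$, there are $X_1,\dots,X_E\succeq0$ with $\operatorname{Tr}X_e\le k$ and $\overline X\preceq\beta I$ that have the following property. Let $\mathcal H:=\ker(\beta I-\overline X)$. For every nonempty $G\subseteq\mathcal E$ and every symmetric $Q$ that vanishes on $\mathcal H$,*

$$
Q\preceq I-\overline X_G\quad\Longrightarrow\quad Q\preceq I-\overline\Pi_G . \tag{6}
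$$

*Proof.* **Step 1: A fixed point.** Fix $\eta>0$. The map $S\mapsto\phi(T(S))$ is continuous and maps the compact convex set $\{0\preceq S\preceq I\}$ into itself. By Brouwer's theorem, it has a fixed point $S$.

Put $T=T(S)$, $D=S^{1/2}$ and $X_e=DT_e(S)D\succeq0$. Since $D$ is a function of $T$, we have $\overline X=\beta DTD=\beta\min\{1,T\}$. On each eigenspace of $T$, either $D=I$ or $\overline X=\beta I$. Together with Lemma B.1, this gives

$$
\operatorname{Tr}X_e\le k,\qquad\overline X\preceq\beta I,\qquad(I-D)(\beta I-\overline X)=0,\qquad D(I-X_e)D\preceq I-\Pi_e+\eta I . \tag{7}
$$

**Step 2: Remove the regularization.** The matrices $D,X_1,\dots,X_E$ are bounded uniformly in $\eta$. A subsequential limit as $\eta\to0$ satisfies (7) with $\eta=0$. We use this limit from now on.

**Step 3: Transfer.** By the third relation in (7), $D$ is the identity on $\operatorname{Im}(\beta I-\overline X)=\mathcal H^\perp$. This space contains $\operatorname{Im}(Q)$, so $DQD=Q$. If $Q\preceq I-\overline X_G$, averaging the last relation in (7) over $G$ yields

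$$
Q=DQD\preceq D(I-\overline X_G)D\preceq I-\overline\Pi_G .\qquad∎
$$

We also use two published results.

**Theorem B.3 (Sudakov's inequality [18, §7.4]).** *There is an absolute constant $c_0$ such that, for $\delta>0$, every nonempty compact $\mathcal Z\subset\mathbb R^p$ has a Euclidean $\delta$-net $\mathcal N\subseteq\mathcal Z$ with*

$$
\log|\mathcal N|\le c_0\,\delta^{-2}\Big(\mathbb E\sup_{z\in\mathcal Z}\xi^\top z\Big)^2,\qquad\xi\sim N(0,I).
$$

**Theorem B.4 (Random projections [19]).** *If $\Pi$ projects onto a uniformly random $r$-dimensional subspace of $\mathbb R^d$, then for all $z\in\mathbb R^d$ and $t>0$,*

$$
\mathbb P\big(\|\Pi z\|_2^2<(r/d-t)\|z\|_2^2\big)\le e^{-dt^2}.
$$

Indeed, for $0<r<d$ and $z\ne0$, the ratio $\|\Pi z\|_2^2/\|z\|_2^2$ has law $\mathrm{Beta}(r/2,(d-r)/2)$. By [19], $\mathrm{Beta}(a,b)$ is sub-Gaussian with variance proxy $1/(4(a+b+1))$. The remaining cases are trivial.

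### B.2 Proof of Thm. 3.1

Fix $\beta>k/(K+1)$, apply Lemma B.2, and let $\Pi^\beta$ project onto $\mathcal H$. Since $\beta\dim\mathcal H\le\operatorname{Tr}\overline X\le k$, its rank is at most $K$.

Let $\alpha>\beta$ and let $G$ be an $\alpha$-group. By (5), $\overline X_G\preceq(\beta/\alpha)I$. Hence $Q=(1-\beta/\alpha)(I-\Pi^\beta)$ satisfies $Q\preceq I-\overline X_G$, and it vanishes on $\mathcal H$. By (6),

$$
(1-\beta/\alpha)(I-\Pi^\beta)\preceq I-\overline\Pi_G .
$$

For $\alpha\le\beta$, this inequality is trivial.

The projectors of rank at most $K$ form a compact set. Let $\Pi$ be a subsequential limit of $\Pi^\beta$ as $\beta\downarrow k/(K+1)$. Passing to the limit, taking the trace against $\Sigma$ and minimizing over $G$ gives (2). ∎

### B.3 Proof of Prop. 3.2

*Part (i).* We may assume $K<p$. As $\operatorname{Tr}\overline\Pi=k$, all eigenvalues of $\overline\Pi$ after the $K$th are at most $k/(K+1)$. The first $K$ are at most $1$. Thus a top-$K$ projector $\Pi$ satisfies $I-\overline\Pi\succeq\big(1-\frac k{K+1}\big)(I-\Pi)$.

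*Part (ii).* Choose an integer $N\ge2$ with $1-1/N\ge\alpha$. In $\mathbb R^2\oplus\mathbb R^{K-1}$, let $a,b\in\mathbb R^2$ be unit vectors at an angle $\psi\in(0,\pi/2)$. Index the domains by $(i,j)\in\{1,\dots,N\}\times\{1,\dots,K-1\}$. The subspace of domain $(i,j)$ is spanned by:

- the vector $a$ if $i<N$, or the vector $b$ if $i=N$;
- the $k-1$ cyclically consecutive coordinate vectors of $\mathbb R^{K-1}$ starting at $j$.

Then $a$ is $\alpha$-shared, and

$$
\overline\Pi=\Big(\big(1-\tfrac1N\big)aa^\top+\tfrac1Nbb^\top\Big)\oplus\frac{k-1}{K-1}I_{K-1}.
$$

With $\Sigma_e=I+\Pi_e$, we have $M_\lambda=I+(1+2E\lambda)\overline\Pi$, so all penalties give the same ordered eigenspaces.

Let $u$ be a unit eigenvector for the smaller eigenvalue of the $2\times2$ block. This eigenvalue tends to zero with $\psi$. For small $\psi$, it is therefore the unique smallest eigenvalue of $\overline\Pi$, and the top-$K$ eigenspace is $u^\perp$. Since $0<\psi<\pi/2$, the vector $a$ is not an eigenvector of the block. The error $(u^\top a)^2$ is therefore positive.

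If $\alpha\le1/2$ and $K\ge2k$, take $N=2$. Then $u\propto a-b$, and both its eigenvalue and $(u^\top a)^2$ equal $\sin^2(\psi/2)$. We may set this to $(k-1)/K$, which is below both $1/2$ and $(k-1)/(K-1)$. ∎

### B.4 Proof of Thm. 4.1

#### Parts (i)–(iii)

**Step 1: The general upper bound.** If $K+1\ge(1+1/\varepsilon)\kappa$, then $1-\kappa/(K+1)\ge1/(1+\varepsilon)$. Thm. 3.1 thus gives the upper bound in (i). For large $\varepsilon$, this bound equals $\lfloor\kappa\rfloor$.

**Step 2: Cyclic domains.** For $d\ge k$, take $p=E=d$, and let $\Pi_e$ project onto the coordinates $e,\dots,e+k-1$ modulo $d$. Each coordinate vector lies in exactly $k$ of these subspaces.

For $d=\lfloor\kappa\rfloor$, we have $k\ge\alpha d$. All coordinate vectors are then $\alpha$-shared, so a competitive projector has rank $d$. This proves (ii).

For $d=\lceil(1+1/\varepsilon)k\rceil-1$, we have $\overline\Pi=(k/d)I$ and $(1+\varepsilon)(1-k/d)<1$. Then (1) with $G=\mathcal E$ forces $\Pi=I$. This proves the equality in (i) for $\alpha=1$.

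**Step 3: Orthogonal domains.** Let $N\ge1/\alpha$ and $M\ge1$ be integers. Split the coordinates of $\mathbb R^{Nk}$ into $N$ blocks of size $k$. Let each block be the principal subspace of $M$ domains, so that $E=NM$.

For any coordinate vector $c$, extend the $M$ domains containing $c$ to a group $G$ of size $\lceil\alpha NM\rceil$. Then

$$
\overline\Pi_G\succeq w\,cc^\top,\qquad w:=\frac M{\lceil\alpha NM\rceil}\ \longrightarrow\ \frac1{\alpha N}\quad\text{as }M\to\infty. \tag{8}
$$

Let $\Pi$ be $(\alpha,\varepsilon)$-competitive, and put $Q=I-\Pi$ and $q=c^\top Qc$. By (1) and (8), $Q\preceq(1+\varepsilon)(I-wcc^\top)$. Evaluate both sides at $v=Qc+\varepsilon c$. Since $Q^2=Q$,

$$
v^\top Qv=(1+\varepsilon)^2q,\qquad\|v\|_2^2=(1+2\varepsilon)q+\varepsilon^2,\qquad c^\top v=q+\varepsilon .
$$

The inequality becomes $w(q+\varepsilon)^2\le\varepsilon(q+\varepsilon)$. Equivalently,

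$$
c^\top\Pi c=1-q\ge1+\varepsilon-\varepsilon/w . \tag{9}
$$

Sum (9) over the $Nk$ coordinates and let $M\to\infty$. With $y=\alpha N$, we obtain

$$
K^\star\ge\kappa\,y(1+\varepsilon-\varepsilon y).
$$

For $\varepsilon\le1$, put $y_*=(1+\varepsilon)/(2\varepsilon)\ge1$. Then $y(1+\varepsilon-\varepsilon y)=\theta(\varepsilon)-\varepsilon(y-y_*)^2$. The choice $N=\lceil y_*/\alpha\rceil$ is admissible and gives $|y-y_*|\le\alpha$. This proves (iii).

**Step 4: The lower bound in (i).** For $\varepsilon\ge1/3$, it follows from (ii), because $(1+1/\varepsilon)/4\le1$. For $\varepsilon\le1/3$, part (iii) gives

$$
K^\star\ge(\theta(\varepsilon)-\varepsilon)\kappa=\frac{1+2\varepsilon-3\varepsilon^2}{4\varepsilon}\,\kappa\ge\frac{1+\varepsilon}{4\varepsilon}\,\kappa .
$$

#### Part (iv)

By (ii) and (iii), $K^\star/\kappa\ge\theta(\varepsilon)-\alpha$ for all $k$ and $\varepsilon$. It remains to prove the upper bound. The idea is to keep, from each part of the flattened spectrum, a random subspace whose relative dimension matches the necessary condition (9).

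Fix $\gamma\in(0,1]$ with $\gamma<\varepsilon$. Let $\delta=1/L$, where the integer $L\ge2$ is so large that $(\sqrt{\gamma+\delta}+\delta)^2\le\varepsilon$. Given any source family, apply Lemma B.2 with $\beta=(1-\delta)\alpha$, and put $P=\overline X/\alpha$. Then $\operatorname{Tr}P\le\kappa$ and $\mathcal H=\ker((1-\delta)I-P)$. For all $\alpha$-groups $G$,

$$
\overline X_G\preceq P\preceq(1-\delta)I .
$$

**Step 1: Reduce to approximating a bounded set.** Define $B_G=(I-\overline X_G)^{-1}-I$ and $B=(I-P)^{-1}-I$. Inversion reverses the Loewner order, and $x/(1-x)\le x/\delta$ on $[0,1-\delta]$. Hence

$$
0\preceq B_G\preceq B\qquad\text{and}\qquad B_G\preceq\overline X_G/\delta\preceq I/\delta . \tag{10}
$$

Let

$$
\mathcal Z:=\big\{B_G^{1/2}y:\ \|y\|_2\le1,\ G\text{ an }\alpha\text{-group}\big\}.
$$

We claim that a projector $\Pi$ is $(\alpha,\varepsilon)$-competitive whenever

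$$
\mathcal H\subseteq\operatorname{Im}(\Pi)\qquad\text{and}\qquad\sup_{z\in\mathcal Z}\|(I-\Pi)z\|_2^2\le\varepsilon . \tag{11}
$$

With $Q=I-\Pi$, the second condition gives $\|QB_GQ\|_{\rm op}\le\varepsilon$. Therefore

$$
\big\|(I-\overline X_G)^{-1/2}Q\big\|_{\rm op}^2=\|Q+QB_GQ\|_{\rm op}\le1+\varepsilon,
$$

which is equivalent to $Q/(1+\varepsilon)\preceq I-\overline X_G$. Since $Q$ vanishes on $\mathcal H$, (6) yields (1).

**Step 2: The set has a small net.** Let $\xi\sim N(0,I)$. For each $\alpha$-group, Jensen's inequality gives

$$
(\xi^\top\overline X_G\xi)^2\le\frac1{\alpha E}\sum_{e=1}^E(\xi^\top X_e\xi)^2 .
$$

The right side does not depend on $G$. Moreover, $\mathbb E(\xi^\top X_e\xi)^2=(\operatorname{Tr}X_e)^2+2\operatorname{Tr}(X_e^2)\le3k^2$. By (10),

$$
\Big(\mathbb E\sup_{z\in\mathcal Z}\xi^\top z\Big)^4\le\mathbb E\max_G(\xi^\top B_G\xi)^2\le\frac{3k^2}{\alpha\delta^2}=\frac{3\alpha\kappa^2}{\delta^2}.
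$$

By Thm. B.3, there is a $\delta$-net $\mathcal N\subseteq\mathcal Z$ with

$$
\log|\mathcal N|\le c_0\sqrt{3\alpha}\,\kappa/\delta^3 . \tag{12}
$$

**Step 3: Allocate dimensions along the spectrum of $P$.** Let $f(x)=\max\{0,\,1+\gamma-\gamma/x\}$ for $x\in(0,1)$, and $f(0)=0$. Then $0\le f\le1$, and

$$
\big(1-f(x)\big)\frac x{1-x}\le\gamma,\qquad f(x)\le\theta(\gamma)x,\qquad f(x)>0\ \Rightarrow\ x>\gamma/2 .
$$

The middle inequality follows from $\theta(\gamma)x+\gamma/x\ge2\sqrt{\theta(\gamma)\gamma}=1+\gamma$.

Define $g(x)=\delta\lceil f(x)/\delta\rceil$ for $0\le x<1-\delta$, and $g(1-\delta)=1$. Then $g$ takes values in $\{0,\delta,\dots,1\}$ and satisfies

$$
f(x)\le g(x)\le\big(\theta(\gamma)+2\delta/\gamma\big)x .
$$

For $x<1-\delta$, this holds because rounding adds at most $\delta$, and only if $x>\gamma/2$. At $x=1-\delta$, it holds because $\theta(\gamma)\ge1$, $\gamma\le1$ and $(1+2\delta)(1-\delta)\ge1$. Hence

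$$
\operatorname{Tr}g(P)\le\big(\theta(\gamma)+2\delta/\gamma\big)\kappa . \tag{13}
$$

By (10), each $z\in\mathcal Z$ satisfies $zz^\top\preceq B$ and $\|z\|_2^2\le1/\delta$. Both $B$ and $g(P)$ are functions of $P$, so

$$
z^\top(I-g(P))z\le\big\|(I-g(P))^{1/2}B\,(I-g(P))^{1/2}\big\|_{\rm op}\le\gamma . \tag{14}
$$

**Step 4: Round $g(P)$ to a projector.** For $\ell=0,\dots,L$, let $\mathcal H_\ell=\ker(g(P)-\ell\delta I)$ and $d_\ell=\dim\mathcal H_\ell$. These spaces decompose $\mathbb R^p$ orthogonally. Select nothing from $\mathcal H_0$. For $\ell\ge1$:

- if $d_\ell\le\delta^2\kappa$, select all of $\mathcal H_\ell$;
- otherwise, select a uniformly random subspace of $\mathcal H_\ell$ of dimension $\lceil\ell\delta d_\ell\rceil$.

Let $\Pi$ project onto the sum of the selected spaces. In either case, $\mathcal H_L\supseteq\mathcal H$ is selected entirely. By (13) and $\alpha\kappa\ge1$,

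$$
\operatorname{rank}\Pi\le\operatorname{Tr}g(P)+L(\delta^2\kappa+1)\le\big(\theta(\gamma)+2\delta/\gamma+\delta+L\alpha\big)\kappa . \tag{15}
$$

Fix $z\in\mathcal N$, with components $z_\ell\in\mathcal H_\ell$, and consider the inequality

$$
\|\Pi z_\ell\|_2^2\ge(\ell\delta-\delta^2)\|z_\ell\|_2^2 .
$$

It always holds on the nonrandom blocks. On a random block, Thm. B.4 with $t=\delta^2$ shows that it fails with probability at most $e^{-\delta^6\kappa}$. When it holds for all $\ell$, (14) gives

$$
\|(I-\Pi)z\|_2^2\le z^\top(I-g(P))z+\delta^2\|z\|_2^2\le\gamma+\delta .
$$

By (12), the probability that this fails for some $z\in\mathcal N$ is at most

$$
L\exp\!\Big(-\kappa\big(\delta^6-c_0\sqrt{3\alpha}/\delta^3\big)\Big).
$$

Since $\kappa\ge1/\alpha$, this is less than one for all $\alpha$ below a threshold that depends only on $\delta$. For such $\alpha$, fix a realization without failure. Every $z\in\mathcal Z$ is within $\delta$ of $\mathcal N$, so

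$$
\|(I-\Pi)z\|_2\le\sqrt{\gamma+\delta}+\delta\le\sqrt\varepsilon .
$$

Thus (11) holds, and $\Pi$ is $(\alpha,\varepsilon)$-competitive.

**Step 5: Take limits.** Neither the threshold on $\alpha$ nor the bound (15) depends on the source family. Therefore

$$
\limsup_{\alpha\to0}\ \sup_{k\ge1}\frac{K^\star(k,\alpha,\varepsilon)}{\kappa}\le\theta(\gamma)+2\delta/\gamma+\delta .
$$

Let $L\to\infty$, and then let $\gamma\uparrow\min\{\varepsilon,1\}$. ∎

### B.5 Proof of Thm. 4.2

Apply Lemma B.2 with $\beta=\alpha$, and put $P=\overline X/\alpha$. Then $0\preceq P\preceq I$ and $\operatorname{Tr}P\le\kappa$. The matrix $Q=I-P$ vanishes on $\mathcal H$. By (5), it satisfies $Q\preceq I-\overline X_G$ for every $\alpha$-group. Hence (6) gives $\overline\Pi_G\preceq P$, which proves (3).

The vector of eigenvalues of $P$ lies in the polytope $\{x\in[0,1]^p:\sum_jx_j\le\lceil\kappa\rceil\}$, whose vertices are $0$–$1$ vectors. Thus $P=\mathbb E\,\Pi$ for a random projector of rank at most $\lceil\kappa\rceil$ that is diagonal in an eigenbasis of $P$. By (3),

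$$
\mathbb E\,R(\Pi;\Sigma)=\operatorname{Tr}(\Sigma(I-P))\le R_\alpha(\Sigma).
$$

For optimality, consider the orthogonal domains in (8). Any $P$ that dominates $\overline\Pi_G$ for all $\alpha$-groups has all diagonal entries at least $w$. So $\operatorname{Tr}P\ge Nkw$, which tends to $\kappa$ as $M\to\infty$. The mean of any random projector with the stated guarantee is such a $P$. Hence an integer rank bound valid for all families is at least $\lceil\kappa\rceil$. ∎

### B.6 Proofs of Thm. 5.1 and Corollary 5.2

**Step 1: A decreasing potential.** All iterates satisfy $0\prec S\preceq I$. Let

$$
\Phi(S):=\frac1{\beta E}\sum_{e=1}^E\log\det\big(W_e^\top SW_e+\eta I_k\big)-\log\det S .
$$

Then $\Phi(I)=(k/\beta)\log(1+\eta)$ and $\Phi(S)\ge(k/\beta)\log\eta$. The total decrease of $\Phi$ is therefore at most $(K+1)\log(1+1/\eta)$.

Consider one pass, and let $\mu_1,\dots,\mu_p>0$ be the eigenvalues of $(S')^{-1}S$. The first term of $\Phi$ is concave with gradient $T=T(S)$. Also, $T=(S')^{-1}-Z$, where $Z=\max\{0,1-T\}\succeq0$ satisfies $ZS'=Z$. Hence

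$$
\begin{aligned}
\Phi(S)-\Phi(S')&\ge\operatorname{Tr}\big(T(S-S')\big)-\sum_j\log\mu_j\\
&=\sum_j(\mu_j-1-\log\mu_j)+\operatorname{Tr}\big(Z(I-S)\big).
\end{aligned}
$$

Every term in the last line is nonnegative. If the algorithm does not stop, then $|\mu_j-1|>\delta$ for some $j$, and that term is at least $\delta^2/4$. This proves the bound on the number of passes.

**Step 2: The rank at termination.** Let $r$ be the number of eigenvalues of $T$ above one. By the stopping rule and Lemma B.1,

$$
r\le\operatorname{Tr}(S'T)\le\frac{\operatorname{Tr}(ST)}{1-\delta}<\frac k{(1-\delta)\beta}=K+1 .
$$

So the image of the output $\Pi$ contains all the corresponding eigenvectors. It follows that $S\succeq(1-\delta)S'\succeq(1-\delta)(I-\Pi)$.

**Step 3: The error at termination.** Put $x=k/(\alpha(K+1))$. We may assume $1-x-2\delta>0$, since otherwise the claim is trivial. Then

$$
1-\delta-(1+\delta)x\ge1-x-2\delta>0 .
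$$

The stopping rule gives $T\preceq(S')^{-1}\preceq(1+\delta)S^{-1}$, and hence $STS\preceq(1+\delta)S$. Average the second inequality of Lemma B.1 over an $\alpha$-group $G$, and use (5) and $\beta/\alpha=x/(1-\delta)$. This yields

$$
I-\overline\Pi_G+\eta I\ \succeq\ S-\frac\beta\alpha STS\ \succeq\ \frac{1-\delta-(1+\delta)x}{1-\delta}\,S\ \succeq\ (1-x-2\delta)(I-\Pi).
$$

Taking the trace against $\Sigma$ and minimizing over $G$ proves Thm. 5.1.

For Corollary 5.2, apply Thm. 5.1 to the projectors $\widehat\Pi_e$ with $\Sigma=vv^\top$. For $e\in G$, we have $(I-\widehat\Pi_e)v=(\Pi_e-\widehat\Pi_e)v$, so $R(\widehat\Pi_e;vv^\top)\le\|\widehat\Pi_e-\Pi_e\|_{\rm op}^2$. ∎
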